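\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\def\bm{\boldsymbol}
\def\X{\bm X}\def\U{\bm U}\def\V{\bm V}\def\bth{\bm\theta}
\def\I{{\bf I}}\def\A{{\bf A}}\def\M{{\bf M}}\def\E{{\bf E}}
\def\bH{{\bf H}}\def\bK{{\bf K}}\def\bL{{\bf\Lambda}}\def\bp{{\bf\Psi}}
\def\bT{{\bf\Theta}}\def\bG{{\bf\Gamma}}\def\bD{{\bf\Delta}}\def\bXi{{\bf\Xi}}
\def\tr{{\rm tr}}\def\var{{\rm Var}}\def\cov{{\rm Cov}}
\def\TV{{\rm TV}}\def\op{{\rm op}}\def\Risk{\mathcal R}

\title{\bf Max-Norm Detection Boundaries for Sphericity Tests\\ with High Dimensional Elliptical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-type sign tests detect a departure from sphericity once an entry of the shape matrix deviates by order $\sqrt{\log p/n}$. We ask whether this rate is optimal at every radial law, among tests that are valid at all spherical distributions. We assume $\log^2p=o(n)$ and $\log n=o(p)$. If $n=O(p)$, it is: no radial law permits consistent detection below $2\sqrt{\log p/n}$, and the constant $2$ is attained when the center is known. If $n/p\to\infty$, it is not. The minimax rate at a Pearson type II law of index $\beta\in(0,2)$ is then $\sqrt{\log p/n}\,(p/n)^{1/\beta-1/2}$, whether or not the center is known. For the uniform law on an ellipsoid this is $\sqrt{p\log p}/n$. The rate can also depend polynomially on the sparsity. For the uniform law with known center and at most $s$ nonzero deviations, where $\log^3p\le s\le p^{1-\kappa}$ for a fixed $\kappa>0$, it is $\min\{\sqrt s\log p/n,\sqrt{\log p/n}\}$. The lower bounds come from alternatives in which many small entries blur the radial law and thereby hide a large entry.
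\end{abstract}

\section{Introduction}

A test of sphericity asks whether a multivariate population is equally dispersed in all directions. The question arises in directional statistics, signal detection and genomics. Since normality is often doubtful in these fields, the population is commonly modeled as elliptical, with an unspecified radial law.

For fixed dimension $p$, the role of the radial law is well understood. The test of \cite{John} is designed for normal data. \cite{HP} constructed signed-rank tests that are valid at all radial densities and locally asymptotically optimal at a chosen regular one. Their theory measures the power lost by discarding the radii and keeping only the spatial signs.

When $p$ grows with the sample size $n$, sum-type tests were developed by \cite{LW}, \cite{CZZ} and, using spatial signs, \cite{Zou}; see \cite{Feng} for a survey. For the identity hypothesis with normal data, \cite{CM} found the minimax rate in Frobenius norm, and \cite{HPT} found the local power envelope against dense alternatives. \cite{ZF} used the dependence between radii and signs for a different purpose, namely to test ellipticity itself.

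For sparse alternatives, \cite{Zhao} proposed a max-type spatial-sign test (SM hereafter) and combined it with a sum-type test. Let $\bp$ be the shape matrix minus the identity. They state that SM is consistent when the largest entry of $\bp$ exceeds $C\sqrt{\log p/n}$, and they call it optimal by appeal to lower bounds such as that of \cite{CLX14}. Bounds of this kind, including the one for covariance matrices in \cite{CLX13}, are proved with normal populations. They show that the rate cannot be improved at all radial laws simultaneously. They leave open whether a test that uses the radii could be much better at the law that generated the data.

We answer this question by comparing all tests that are valid at every spherical distribution, one radial law at a time. There are three findings, each under $\log^2p=o(n)$ and $\log n=o(p)$.

First, when $n=O(p)$, the rate $\sqrt{\log p/n}$ cannot be improved at any radial law, even if the observations lie exactly on the surface of an ellipsoid. For a known center, the critical constant is $2$ at every law.

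Second, the condition $n=O(p)$ is sharp. When $n/p\to\infty$, we determine the minimax rate for a class of laws with bounded support, which includes the uniform law on an ellipsoid. It is smaller than $\sqrt{\log p/n}$ by a power of $p/n$. A test based on high powers of the radii attains it without knowing the center.

Third, at these laws the hardest alternatives in the max norm are not the sparsest ones. For the uniform law with known center and $n\ge p$, a single off-diagonal pair can be detected at size $1/n$, up to logarithmic factors. An entry larger by a factor of about $\sqrt p$ can be hidden by surrounding it with smaller entries.

Our lower bounds use the second moment method, and the quantity $s\log(ep/s)$ in them is familiar from sparse detection \citep{Baraud}. That a signal can be absorbed into an unknown noise level is known in Gaussian regression \citep{ITV}. A Gaussian orthogonal prior on the precision matrix was used for normal data by \cite{HPT}. Rates $n^{-1/\beta}$ for a scalar parameter of a non-regular density are classical \citep{IH}, and \cite{KXZ} exploit losses of high power to estimate a univariate location. The main new ingredient here is an iterated construction. We exchange the entries of $\bp$, one at a time, for independent radial noise, and the accumulated noise hides the next entry.

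Section 2 gives the lower bounds and the tests that match them. Section 3 works out examples, and Section 4 concludes. The proofs are in the appendix.

\section{Lower Bounds and Test Procedures}

Let $\X_1,\dots,\X_n$ be independent copies of
\begin{align}\label{model}
\X=\bth+R\,\bT^{1/2}\V,
\end{align}
where $\bT$ is positive definite, $\V$ is uniform on the unit sphere of $\mathbb R^p$, and $R>0$ is independent of $\V$. We describe the radius by $W=p\log R$ and call the law $F$ of $W$ the radial law. It may depend on $n$ and $p$. Put $\bL=p\bT/\tr(\bT)$ and $\bp=\bL-\I_p$. Write $\|\bp\|_\infty$ for the largest absolute entry and $\|\bp\|_0$ for the number of nonzero entries. We test
\begin{align}\label{hyp}
H_0&:\ \bp=\bm0,\ \text{with any radial law},\nonumber\\
\text{versus}\quad H_1&:\ \|\bp\|_\infty\ge\gamma,\ \|\bp\|_0\le s,\ \text{with radial law }F.
\end{align}
The center and the scale are free under both hypotheses. The minimax risk is
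$$
\Risk(F,s,\gamma)=\inf_{\varphi}\Big\{\sup_{H_0}E\varphi+\sup_{H_1}E(1-\varphi)\Big\},
$$
where the test $\varphi$ may depend on $F$, $s$ and $\gamma$. Let $\Risk^0(F,s,\gamma)$ be the same quantity when $\bth$ is known. Since $\Risk^0\le\Risk$, lower bounds for $\Risk^0$ also apply to an unknown center. The choice $s=\infty$ gives the alternative in the consistency statement of \cite{Zhao}.

Throughout the paper, $n,p\to\infty$ and $\log^2p=o(n)$. We call $r$ the minimax rate if the risk tends to $1$ when $\gamma/r\to0$ and to $0$ when $\gamma/r\to\infty$.

\subsection{Arbitrary radial laws}

For a known center, let $\U_i=(\X_i-\bth)/\|\X_i-\bth\|$, and consider the sign test that rejects when
\begin{align}\label{sign}
\Big\|\frac pn\sum_{i=1}^n\U_i\U_i^T-\I_p\Big\|_\infty>(2+\kappa/2)\sqrt{\log p/n}.
\end{align}
For an unknown center, we apply this test, with $\kappa=0.1$, to the $\lfloor n/2\rfloor$ differences $\X_{2i}-\X_{2i-1}$.

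\begin{theorem}\label{th1}
Let $F$ be any sequence of radial laws, and fix $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] If $n=O(p)$, then $\liminf\Risk^0\big(F,\infty,(2-\kappa)\sqrt{\log p/n}\big)>0$. If $n=o(p)$, this risk tends to $1$.
\item[(ii)] With no condition on $n/p$, the sign tests above give
$$\Risk^0\big(F,\infty,(2+\kappa)\sqrt{\log p/n}\big)\to0,\qquad \Risk\big(F,\infty,3\sqrt{\log p/n}\big)\to0.$$
\end{itemize}
\end{theorem}

Theorem \ref{th1} needs no moment, density or eigenvalue condition. Unlike SM, the statistic (\ref{sign}) does not standardize the diagonal entries. They have about twice the variance of the others, but there are only $p$ of them. Standardizing raises their threshold to about $2\sqrt2\sqrt{\log p/n}$.

\subsection{A lower bound that depends on the sparsity}

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. If $F$ has density $f_0$, define $\omega_F(t)=\sup_{|h|\le t}H^2\{f_0,f_0(\cdot-h)\}$. We use two conditions, in which $K\ge1$ and $\beta\in(0,2]$ are fixed.
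\begin{itemize}
\item[(C1)] $F$ has a density, and $\omega_F(t)\le Kt^\beta$ for $0<t\le1$.
\item[(C2)] $W\le0$, and $P(W\ge-t)\ge t^\beta/K$ for $0<t\le1$.
\end{itemize}
Condition (C1) limits the roughness of the radial law. Condition (C2) says that the support has an edge with enough mass near it. Define
$$
r(N)=\sqrt{\frac{\log p}{n}}\Big(\frac Nn\Big)^{1/\beta-1/2}=\sqrt{\frac{\log p}{N}}\Big(\frac Nn\Big)^{1/\beta}.
$$

\begin{theorem}\label{th2}
Assume (C1) and $s\ge\log p$. Put $k=\min(s,p)$ and $N=\min\{k\log(ep/k),n\}$. If $\gamma/r(N)\to0$, then $\Risk^0(F,s,\gamma)\to1$.
\end{theorem}

The matrices $\bp$ used in the proof have zero diagonal, at most one nonzero entry per row, and $\tr(\bp^2)=O(p/n)$. They therefore belong to the class of local alternatives under which \cite{Zhao} analyze their adaptive tests.

\subsection{Weighted max-sum test procedures}

To attain this bound we give most of the weight to the outermost observations. Split the sample into four blocks of size $\lfloor n/4\rfloor$. For $q\in\{1,2,4,\dots\}$, compute from the first block
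$$
\hat\bth_q=\arg\min_{\bm t}\sum_i\|\X_i-\bm t\|^{pq},
$$
or put $\hat\bth_q=\bth$ if the center is known. On the second block, put $w_i=\|\X_i-\hat\bth_q\|^{pq}$, $\bar\X_w=\sum_iw_i\X_i/\sum_iw_i$ and
$$
\hat\M_q=p\left\{\frac{\sum_iw_i(\X_i-\bar\X_w)(\X_i-\bar\X_w)^T}{\sum_iw_i}\right\}^\circ,
\qquad\text{where }\A^\circ=\A-p^{-1}\tr(\A)\I_p.
$$
Let $\hat\M_0$ be the matrix inside the norm in (\ref{sign}), computed from the paired differences between the first two blocks. The last two blocks give independent copies $\hat\M_q'$. The effective sample sizes are $n_0=n$ and $n_q=nq^{-\beta}$. The max-type and sum-type rules are
\begin{align}
p\|\hat\M_q\|_\infty&>24\big(\|\hat\M_q\|_F\sqrt{\log p}+\|\hat\M_q\|_{\op}\log p\big),\label{max}\\
p\,\tr(\hat\M_q\hat\M_q')&>\{\min(n_q/p,\,p)\}^{1/2}\,\|\hat\M_q\|_F\|\hat\M_q'\|_F.\label{sum}
\end{align}
Let $B\to\infty$ sufficiently slowly. The weighted test (WT hereafter) rejects if the sign test on differences rejects, or if (\ref{max}) holds for some $q\ge1$ with $n_q\ge1$, or if (\ref{sum}) holds for some $q\ge0$ with $n_q\ge Bp$. It uses $\beta$ but not $s$.

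\begin{theorem}\label{th3}
Suppose that $\log n=o(p)$. The size of WT tends to zero uniformly over $H_0$. If (C1) and (C2) hold with $\beta\in(0,2)$, then WT gives the following bounds.
\begin{itemize}
\item[(i)] If $\gamma/r(\min\{p,n\})\to\infty$, then $\Risk(F,\infty,\gamma)\to0$.
\item[(ii)] If $s\ge\log^3p$ and $\gamma/r(\min\{s\log p,p,n\})\to\infty$, then $\Risk^0(F,s,\gamma)\to0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $\log n=o(p)$, and fix $\kappa\in(0,1)$.
\begin{itemize}
\item[(a)] Assume (C1) and (C2) with $\beta\in(0,2)$. For $s\ge\kappa p$, the minimax rate is $r(\min\{p,n\})$, whether or not the center is known. For $\log^3p\le s\le p^{1-\kappa}$ and a known center, it is $r(\min\{s\log p,n\})$.
\item[(b)] There exist radial laws $F$ and separations $\gamma=o(\sqrt{\log p/n})$ with $\Risk(F,\infty,\gamma)\to0$ if and only if $n/p\to\infty$.
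\end{itemize}
\end{corollary}

Part (a) combines Theorems \ref{th2} and \ref{th3}. In part (b), sufficiency follows from Example (III) below. Necessity follows by applying Theorem \ref{th1}(i) along a subsequence on which $n/p$ is bounded.

\section{Examples}

In this section we assume $\log n=o(p)$.
\begin{itemize}
\item[(I)] Normal, multivariate $t$ and normal scale mixtures. Here $W$ is $(p/2)\log\chi^2_p$ plus an independent variable, so its Fisher information for location is at most $2/p$. Thus (C1) holds with $\beta=2$, and the minimax rate is $\sqrt{\log p/n}$ for all $s\ge\log p$ and all ratios $n/p$. This covers the elliptical laws simulated by \cite{Zhao}.

\item[(II)] Pearson type II laws. The density is proportional to $\{1-(\bm x-\bth)^T\bT^{-1}(\bm x-\bth)\}^{\beta-1}$ inside the ellipsoid, with $\beta\in(0,2)$. Then $R^2\sim{\rm Beta}(p/2,\beta)$, and $-W$ has density
$$
f(x)=c_pe^{-x}b(x)^{\beta-1},\qquad b(x)=\tfrac p2(1-e^{-2x/p}),\qquad c_p\to1/\Gamma(\beta).
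$$
We have $1-e^{-x}\le b(x)\le x$ and $0\le b'/b\le1/x$. Hence $f(x)\asymp x^{\beta-1}$ on $(0,2]$, which gives (C2), and $|f'/f|\le1+1/x$. Therefore
$$
\omega_F(t)\le C\int_0^{2t}f+Ct^2\int_t^\infty(1+x^{-2})f(x)\,dx\le Ct^\beta,
$$
which is (C1). For $n\ge p$ and $s=\infty$, the minimax rate is $\sqrt{\log p/n}\,(p/n)^{1/\beta-1/2}$.

\item[(III)] The uniform law on a solid ellipsoid. This is (II) with $\beta=1$. The minimax rates are
$$
\min\Big\{\sqrt{\frac{\log p}n},\frac{\sqrt{p\log p}}n\Big\}
\qquad\text{and}\qquad
\min\Big\{\sqrt{\frac{\log p}n},\frac{\sqrt s\log p}n\Big\}.
$$
The first holds for $s\ge\kappa p$. The second holds for $\log^3p\le s\le p^{1-\kappa}$ and a known center.
\end{itemize}
The law of the signs about the true center does not depend on $F$. By (I), no test based on these signs alone improves on $\sqrt{\log p/n}$. In (II) and (III) with $s=\infty$ and $n\ge p$, every such test therefore loses at least a factor of order $(n/p)^{1/\beta-1/2}$.

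\section{Conclusion}

Under our growth conditions, the rate of the max-type sign test is optimal at every radial law when $n=O(p)$. When $n/p\to\infty$, it can be improved by any power of $p/n$ within the Pearson type II family. The results are asymptotic, and the constants in WT have not been tuned for practical use.

Some sparse cases remain open. Our bounds can differ by a power of $\log p$ when $\log p\le s<\log^3p$, and when $s=p^{1-o(1)}$ with $s=o(p)$. Theorem \ref{th2} does not cover $s<\log p$. We also do not know whether the gain from sparsity in Theorem \ref{th3}(ii) survives when the center is unknown.

\section{Appendix}

\subsection{Preliminary lemmas}

The constants $c,C>0$ may depend on $K,\beta,\kappa$, and $n,p$ are taken large. We set $\bth=\bm0$ and write $P_{\bT,F}$ for the law (\ref{model}). Let $\nu$ be the law of $\V$, let $Z\sim N(0,1)$, and let $\bm g\sim N(\bm0,\I_p)$ with $\V=\bm g/\|\bm g\|$. We often use $\TV(P^n,Q^n)\le\{nH^2(P,Q)\}^{1/2}$.

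The traceless symmetric matrices form a space $\mathcal S$ of dimension $d=(p-1)(p+2)/2$, with $\langle\A,\bH\rangle=\tr(\A\bH)$. Since $p\V^T\bH\V=E(\bm g^T\bH\bm g\mid\V)$, Jensen's inequality gives, for $\bH\in\mathcal S$,
\begin{align}\label{quad}
E(p\V^T\bH\V)^2\le2\|\bH\|_F^2,\qquad
Ee^{tp\V^T\bH\V}\le e^{2t^2\|\bH\|_F^2}\quad\text{if }|t|\,\|\bH\|_{\op}\le1/4.
\end{align}
In particular, every fixed $L^j$ norm of $p\V^T\bH\V$ is $O(\|\bH\|_F)$.

We use the coordinates $\U=\X/\|\X\|$ and $Y=p\log\|\X\|$. Put $T(\bm u)=-\frac p2\log(\bm u^T\bT^{-1}\bm u)$. Under $P_{\bT,F}$,
\begin{align}\label{polar}
\U\text{ has $\nu$-density }|\bT|^{-1/2}e^{T},\qquad Y=W+T(\U),\qquad W\text{ is independent of }\U.
\end{align}

\begin{lemma}\label{le1}
Let $F$ have density $f_0$, let $f$ be the density of $F*N(0,\rho^2)$, and put $\|h\|_f^2=\int h^2/f$. Then $H^2(f_0,f)\le C\omega_F(\rho)$. For all $t$ and $1\le j\le4$,
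$$
\|f(\cdot-t)\|_f^2\le e^{t^2/\rho^2},\qquad
\|f^{(j)}(\cdot-t)\|_f^2\le C\omega_F(\rho)\rho^{-2j}e^{2t^2/\rho^2}.
$$
\end{lemma}

\noindent{\it Proof.} Put $g_z=f_0(\cdot-\rho z)$, so that $f=Eg_Z$. The triangle inequality gives $\omega_F(t)\le(1+t/\rho)^2\omega_F(\rho)$. By convexity, $H^2(g_z,f)\le C(1+z^2)\omega_F(\rho)$, and $z=0$ gives the first claim. If $E\phi(Z)=0$, the Cauchy--Schwarz inequality gives, pointwise,
$$
\{E\phi(Z)g_Z\}^2=\{E\phi(Z)(g_Z-f)\}^2\le4f\,E\{\phi(Z)^2(\sqrt{g_Z}-\sqrt f)^2\}.
$$
Hence $\|E\phi(Z)g_Z\|_f^2\le C\omega_F(\rho)E\{(1+Z^2)\phi(Z)^2\}$.

With $x=t/\rho$, we have $f^{(j)}(\cdot-t)=(-\rho)^{-j}E\phi_j(Z)g_Z$, where $\phi_j(z)={\rm He}_j(z-x)e^{xz-x^2/2}$ and ${\rm He}_j$ is the Hermite polynomial. For $1\le j\le4$, $E\phi_j(Z)=0$ and $E\{(1+Z^2)\phi_j(Z)^2\}\le Ce^{2x^2}$. For $j=0$, use $(E\phi_0g_Z)^2\le fE(\phi_0^2g_Z)$. \hfill$\Box$

\medskip
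The next lemma exchanges one randomly placed entry for independent radial noise. For a pair $J=\{j,j'\}$, let $\E_J$ have ones in positions $(j,j')$ and $(j',j)$ and zeros elsewhere.

\begin{lemma}\label{le2}
There is an absolute constant $\delta_0>0$ with the following property. Let $F$ have a density, and suppose that $0<\rho\le1$, $0<\delta\le\delta_0$, $a\ge\rho^2+\omega_F(\rho)$ and $na\delta^4\le1$. Put $\varepsilon=\delta\rho$ and $\bT_J=\I_p+\varepsilon\E_J$, where $J$ is uniform on the pairs from a set of at least $p/2$ coordinates. Then there are $\mu\in\mathbb R$ and $v\in[\varepsilon^2/2,2\varepsilon^2]$, depending only on $(p,\delta,\rho)$, such that
\begin{align}\label{step}
\TV\Big(E_JP^n_{\bT_J,F*N(0,\rho^2)},\,P^n_{\I_p,F*N(\mu,\rho^2+v)}\Big)
\le C\Big\{\frac{e^{Cna\delta^2}}p+\delta^2\sqrt{\frac{na}p}+\delta^4\sqrt{na}\Big\}.
\end{align}
\end{lemma}

\noindent{\it Proof.} Let $f$ be as in Lemma \ref{le1}, and put $G=p(u_j^2+u_{j'}^2)$. As in (\ref{quad}), $E_\nu e^{G/4}\le2$. Since $\bm u^T\bT_J^{-1}\bm u=1+(\varepsilon^2G/p-2\varepsilon u_ju_{j'})/(1-\varepsilon^2)$ and $G\le p$, the function $T=T_J$ in (\ref{polar}) satisfies
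\begin{align}\label{Texp}
|T_J-\varepsilon pu_ju_{j'}|\le C\varepsilon^2G,\qquad|T_J|\le\varepsilon G.
\end{align}

{\it Step 1: truncation.} Put $\tilde T_J=T_JI(G\le1/\delta)$, so that $|\tilde T_J|\le\rho$. Define $\psi_t=e^tf(\cdot-t)$ and $\tilde c=E_\nu e^{\tilde T_J}\in[e^{-1},e]$. Let $\tilde P_J$ have density $\psi_{\tilde T_J(\bm u)}(y)/\tilde c$. The original law has density $|\bT_J|^{-1/2}\psi_{T_J(\bm u)}(y)$. Convolution does not increase Hellinger distance, so
$$
H^2(\psi_{T_J},\psi_0)\le2(e^{T_J/2}-1)^2+2\omega_F(|T_J|)\le Ca(1+G^2)e^{\varepsilon G}.
$$
The integral of this bound over $\{G>1/\delta\}$ is at most $Ca\delta^8$. Normalizing the two measures increases their Hellinger distance by at most a bounded factor. Replacing the original law by $\tilde P_J$ thus costs at most $C\delta^4\sqrt{na}$ in total variation for the sample.

Let $\xi$ have the law of $\tilde T_J(\U)$ under $\tilde P_J$, which does not depend on $J$. The function $\zeta_J=pu_ju_{j'}I(G\le1/\delta)$ is odd in each of $u_j$ and $u_{j'}$, and $e^{\tilde T_J}/\tilde c=1+O\{\varepsilon(1+G)\}$. By (\ref{Texp}),
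\begin{align}\label{mom}
\mu:=E\xi=O(\varepsilon^2),\quad v:=\var(\xi)=\varepsilon^2\{1+O(\delta+p^{-1})\},\quad |E\xi^3|+E\xi^4=O(\varepsilon^4).
\end{align}
The events $\{G\le10,\ \pm pu_ju_{j'}\ge1/2\}$ show that $\xi$ takes each sign with probability at least $c$. Since $|\xi|\le\rho$, the density of $Y$ under $\tilde P_J$ satisfies
$$
\tilde f=Ef(\cdot-\xi)=E\{g_Ze^{Z\xi/\rho-\xi^2/(2\rho^2)}\}\ge cf.
$$

{\it Step 2: second moment.} Let $\tilde Q$ be the spherical law under which $Y$ has density $\tilde f$, and put $L_J=d\tilde P_J/d\tilde Q$. Then
$$
E_{\tilde Q}L_JL_{J'}-1=\int\frac{\cov_\nu\{\psi_{\tilde T_J}(y),\psi_{\tilde T_{J'}}(y)\}}{\tilde c^2\tilde f(y)}\,dy.
$$
Let dots denote derivatives in $t$. For $|t|\le\rho$, Lemma \ref{le1} gives $\|\dot\psi_t\|_f^2\le Ca/\rho^2$ and $\|\ddot\psi_t\|_f^2\le Ca/\rho^4$. The display is therefore at most $Ca\delta^2$ when $J=J'$. By Taylor's formula and (\ref{Texp}),
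$$
\psi_{\tilde T_J}=\psi_0+\varepsilon\zeta_J\dot\psi_0+D_J,\qquad E_\nu\|D_J\|_f^2\le Ca\delta^4.
$$
If $J\ne J'$, oddness makes $\zeta_J$ uncorrelated with every function of the coordinates in $J'$. Only $\cov_\nu(D_J,D_{J'})$ remains, and the display is at most $Ca\delta^4$.

If $J\cap J'=\emptyset$, we gain a further factor $2/(p-2)$, by an argument as in \cite{CCL}. Given $b=\|\bm u_J\|^2$ and $b'=\|\bm u_{J'}\|^2$, the two angles are independent and uniform. It thus suffices to bound the correlation between functions of $b$ and of $b'$. These variables have a Dirichlet$(1,1,p/2-2)$ law, so
$$
E(b'^{\,l}\mid b)=(1-b)^l\,l!/(p/2-1)_l,
$$
where $(x)_l$ is the rising factorial. The conditional expectation operator is self-adjoint and maps polynomials to polynomials of the same degree. Its eigenvalues are therefore $(-1)^ll!/(p/2-1)_l$, which have modulus at most $2/(p-2)$ for $l\ge1$.

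Two independent pairs coincide with probability $O(p^{-2})$ and intersect with probability $O(p^{-1})$. Since $na\delta^4\le1$,
\begin{align}\label{chi}
E_{J,J'}\{(E_{\tilde Q}L_JL_{J'})^nI(J\ne J')\}\le1+Cna\delta^4/p.
\end{align}
Hence $\chi^2(E_J\tilde P_J^n,\tilde Q^n)\le Cp^{-2}e^{Cna\delta^2}+Cna\delta^4/p$. This gives the first two terms of (\ref{step}).

{\it Step 3: normal replacement.} As in Lindeberg's method, let $\xi'\sim N(\mu,v)$, and expand $f(\cdot-t)$ to third order in $t$. The first two moments of $\xi$ and $\xi'$ agree. Both variables have third moment $O(\varepsilon^4)$, and $t^4e^{t^2/\rho^2}$ has mean $O(\varepsilon^4)$ under both laws. By Lemma \ref{le1},
$$
\|\tilde f-Ef(\cdot-\xi')\|_f\le C\sqrt a\,\delta^4.
$$
Since $\tilde f\ge cf$, the squared Hellinger distance is at most $Ca\delta^8$. This proves (\ref{step}). \hfill$\Box$

\medskip
Lemma \ref{le2} needs some initial smoothing. When $n=O(p)$, a dense perturbation supplies it even if the radius is constant.

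\begin{lemma}\label{le3}
Fix $\tau>0$ and suppose that $n=O(p)$. There is a prior on $\{\A\in\mathcal S:\|\A\|_{\op}\le C\tau/\sqrt p\}$ under which the mixture law $\mathbb P$ of $\{(\I_p+\A)^{-1/2}\V_i\}_{i\le n}$ is contiguous to $\mathbb Q=P^n_{\I_p,N(\tau^2,\tau^2)}$. If $n=o(p)$, then $\TV(\mathbb P,\mathbb Q)\to0$.
\end{lemma}

\noindent{\it Proof.} Constants in this proof may depend on $\tau$. Put $\sigma=2\tau/p$, and let $\pi_0$ be the centered Gaussian law on $\mathcal S$ with variance $\sigma^2/(1-1/p)$ in every direction. Then $E_{\pi_0}\|\A\|_F^2=2\tau^2(1+2/p)$. By the usual net bound, the set $\mathcal A$ in the statement satisfies $\pi_0(\mathcal A^c)\le e^{-p}$ if $C$ is large. Take the prior
$$
\pi(d\A)=\mathcal Z^{-1}|\I_p+\A|^{-n/2}I(\A\in\mathcal A)\,\pi_0(d\A).
$$
Jensen's inequality, the symmetry $\A\mapsto-\A$, and $-\log|\I_p-\A^2|\ge\|\A\|_F^2$ give
$$
\log\mathcal Z\ge\log\pi_0(\mathcal A)+\tfrac n4E_{\pi_0}(\|\A\|_F^2\mid\mathcal A)\ge n\tau^2/2-o(1).
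$$

Define $z_i$ by $\|\X_i\|^{-2}=1+\sigma z_i$, so that $Y_i=-\frac p2\log(1+\sigma z_i)$. Under $\mathbb P$ we have $z_i=\U_i^T\A\U_i/\sigma$. Let $\Phi_i=(\U_i\U_i^T)^\circ/\sqrt{1-1/p}$. These are unit vectors in $\mathcal S$. Their Gram matrix $\bG=\I_n+\bD$ is nonsingular almost surely, because $n\le d$. For fixed signs, $\bm z\sim N(\bm0,\bG)$ under $\pi_0$; denote this density by $\phi_{\bG}$.

The determinant in the prior cancels the one in (\ref{polar}). The $\mathbb P$-density of the signs and $\bm z$ is therefore at most $\mathcal Z^{-1}\phi_{\bG}(\bm z)\prod_ie^{Y_i}$. Their $\mathbb Q$-density is
$$
\prod_i(2\pi)^{-1/2}(1+\sigma z_i)^{-1}\exp\{-Y_i^2/(2\tau^2)+Y_i-\tau^2/2\}.
$$
Now $Y_i/\tau=-z_i+O(\sigma z_i^2)$, $|\sigma z_i|\le1/2$ and $\I_n-\bG^{-1}\preceq\bD$. Hence, $\mathbb P$-almost surely,
\begin{align}\label{llr}
\log\frac{d\mathbb P}{d\mathbb Q}\le o(1)+C\sigma\sum_i(|z_i|+|z_i|^3)-\frac12\log|\bG|+\frac12\bm z^T\bD\bm z.
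\end{align}

Condition on $\A\in\mathcal A$. The signs are then independent, with $\nu$-density at most $e^{p|\bm u^T\A\bm u|}$. This is bounded in $L^2(\nu)$ by (\ref{quad}). By H\"older's inequality, $z_i$ has bounded moments, and for unit $\bH\in\mathcal S$,
$$
E\langle\bH,z_i\Phi_i\rangle^2\le Cp^{-2},\qquad E\langle\bH,\Phi_i\rangle^4\le Cp^{-4}.
$$
The second term of (\ref{llr}) is thus $O_p(n/p)$. The U-statistic $\bm z^T\bD\bm z=\sum_{i\ne l}\langle z_i\Phi_i,z_l\Phi_l\rangle$ has mean $O(n^2/p^2)$ and variance $O(n^2/p^2+n^3/p^4)$.

The operator $E(\Phi_i\otimes\Phi_i)$ has trace $1$ and norm $O(p^{-2})$. Hence
$$
E\|\bD\|_F^2=O(n^2/p^2),\qquad E\,\tr(\bD^4)=O(n^4/p^6+n^3/p^4)=o(1).
$$
Since $\tr(\bD)=0$, it follows that $-\log|\bG|\le\|\bD\|_F^2$ with probability tending to one. Altogether, (\ref{llr}) is at most $o(1)+O_p(n/p)$ under $\mathbb P$. Both claims follow from $\mathbb P(\mathcal E)\le e^t\mathbb Q(\mathcal E)+\mathbb P\{\log(d\mathbb P/d\mathbb Q)>t\}$. \hfill$\Box$

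\begin{lemma}\label{le4}
Let $\bXi=p\U\U^T-\I_p$ and $\M=E\bXi$, and let $\lambda_1$ be the largest eigenvalue of $\bL$. If $\lambda_1>p/10$, then $\M$ has an eigenvalue of at least $p/12-1$. Otherwise, for all $j,l$ and $\bH\in\mathcal S$,
\begin{gather*}
\|\bp\|_\infty\le(1+8/p)\|\M\|_\infty+C\|\M\|_\infty^2,\qquad\|\bp\|_F\le2\|\M\|_F,\\
\var(\Xi_{jl})\le C(1+\|\M\|_\infty)^2,\qquad\var\langle\bH,\bXi\rangle\le C\lambda_1^2\|\bH\|_F^2.
\end{gather*}
\end{lemma}

\noindent{\it Proof.} Write $\U=\bL^{1/2}\bm g/\sqrt S$ with $S=\bm g^T\bL\bm g$. The identity $1/S=\int_0^\infty e^{-tS}dt$ gives the known representation \citep{DTV}
$$
\I_p+\M=h(\bL),\qquad h(x)=p\int_0^\infty\frac{x}{1+2tx}Ee^{-tS}dt.
$$
With chi-square variables independent of $S$, Jensen's inequality gives
$$
h(x)=E\frac{px}{S+x\chi^2_2}\ge\frac{px}{p+2x},\qquad h'(x)=E\frac p{S+x\chi_4^2}\ge\frac p{p+4x}.
$$
The first claim follows.

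Let $\lambda_1\le p/10$. Concavity of the logarithm gives $Ee^{-tS}\le(1+tp/5)^{-5}$. Hence $ES^{-4}\le Cp^{-4}$ and $|h''|\le4pES^{-2}\le C/p$. On $[0,p/10]$ we have $h'\ge1/2$, so the inverse $\phi$ of $h$ on this interval satisfies $|\phi''|\le C/p$. Also $\phi(1)\le2$ and $\phi'(1)\le1+8/p$. By Taylor's formula,
$$
\bL=\phi(1)\I_p+\phi'(1)\M+\M\A\M,\qquad\|\A\|_{\op}\le C/p.
$$
Every entry of $\M\A\M$ is at most $C\|\M\|_\infty^2$ in modulus. Taking traceless parts gives the first inequality. The second follows from $h'\ge1/2$ and $\|\M\|_F^2=(2p)^{-1}\sum_{j,l}\{h(\lambda_j)-h(\lambda_l)\}^2$.

The Cauchy--Schwarz inequality gives $E(pU_jU_l)^2\le C\Lambda_{jj}\Lambda_{ll}$. Since $\bL\preceq2(\I_p+\M)$, the third inequality follows. Finally, put $\bH_1=\bL^{1/2}\bH\bL^{1/2}-p^{-1}\tr(\bH\bL)\bL$. Then $\bH_1\in\mathcal S$ and $\|\bH_1\|_F\le2\lambda_1\|\bH\|_F$. The variable $\langle\bH,\bXi\rangle$ differs from $p\bm g^T\bH_1\bm g/S$ by a constant, so Cauchy--Schwarz gives the last inequality. \hfill$\Box$

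\subsection{Proof of Theorem \ref{th1}}

{\it Part (i).} Put $\varepsilon=(2-\kappa/2)\sqrt{\log p/n}$. Choose constants $\tau\ge2$ and $\lambda'$ such that
$$
\lambda:=\tfrac12(1+\tau^{-2})(2-\kappa/2)^2<\lambda'<2.
$$
Run the proof of Lemma \ref{le2} with base law $N(\tau^2,\tau^2-1)$, $\rho=1$, $\delta=\varepsilon$, $a=3$, and $J$ uniform on all pairs. Since $na\delta^4\to0$, Steps 1 and 3 cost $o(1)$, and the right side of (\ref{chi}) is $1+o(1)$. We treat the terms with $J=J'$ by truncation.

Under $\tilde P_J$, write $Y=\tau^2+\tau Z+\xi$. Then
$$
\log L_J=\Big(\xi-\log\tilde c+\frac{Z\xi}\tau+\frac{\xi^2}{2\tau^2}\Big)+\log\frac{f(Y)}{\tilde f(Y)}.
$$
We have $E\xi=E_\nu(\tilde T_J+\tilde T_J^2)+O(\varepsilon^3)$ and $\log\tilde c=E_\nu(\tilde T_J+\tilde T_J^2/2)+O(\varepsilon^3)$. The term in parentheses thus has mean $\{1+\tau^{-2}+o(1)\}\varepsilon^2/2$ and variance $O(\varepsilon^2)$. Its sum over the sample is $\{\lambda+o_p(1)\}\log p$. The product $\prod_if(Y_i)/\tilde f(Y_i)$ has mean one. Hence $\mathcal L_J=\prod_iL_J(\X_i)$ is at most $p^{\lambda'}$ with $\tilde P_J^n$-probability tending to one.

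Under $\tilde Q^n$, the average $E_J\{\mathcal L_JI(\mathcal L_J\le p^{\lambda'})\}$ therefore has mean $1-o(1)$. By (\ref{chi}), its second moment is at most $1+o(1)+Cp^{\lambda'-2}$. It follows that $E_J\mathcal L_J\to1$ in $L^1(\tilde Q^n)$, and so
\begin{align}\label{sharp}
\TV\big(E_JP^n_{\bT_J,N(\tau^2,\tau^2)},\,P^n_{\I_p,N(\tau^2+\mu,\tau^2+v)}\big)\to0.
\end{align}

Draw $\A$ from the prior of Lemma \ref{le3}, independently of $J$. With $p\log R_i\sim F$, put
$$
\X_i=R_i\bT_J^{1/2}(\I_p+\A)^{-1/2}\V_i.
$$
Given $(J,\A)$, this is an elliptical sample with radial law $F$. Its scatter matrix differs from $\bT_J$ by $O(p^{-1/2})=o(\varepsilon)$ in operator norm. Hence $\|\bp\|_\infty\ge(2-\kappa)\sqrt{\log p/n}$.

Multiplication by $\bT_J^{1/2}$ and multiplication by the $R_i$ are Markov kernels. Such kernels preserve contiguity and do not increase total variation. By Lemma \ref{le3} and (\ref{sharp}), the mixture law of the sample is contiguous to the null law $P^n_{\I_p,F*N(\tau^2+\mu,\tau^2+v)}$. If $n=o(p)$, their total variation distance tends to zero. This proves (i).

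{\it Part (ii).} Under $H_0$, the entries of $\bXi$ are centered and uniformly sub-exponential. Their variances are at most $1$ off the diagonal and $2$ on it. With $b=2+\kappa/2$, Bernstein's inequality bounds the size of (\ref{sign}) by
$$
p^{2-b^2/2+o(1)}+p^{1-b^2/4+o(1)}\to0.
$$

Under the alternative, suppose first that $\lambda_1\le p/10$. Lemma \ref{le4} gives $\|\M\|_\infty\ge(2+3\kappa/4)\sqrt{\log p/n}$. Chebyshev's inequality at the largest entry of $\M$ shows that the power tends to one uniformly.

If $\lambda_1>p/10$, let $\bm a$ be a leading unit eigenvector of $\bL$. Apply Chebyshev's inequality to the bounded variables $(\bm a^T\U_i)^2$. With probability tending to one, the matrix in (\ref{sign}) has operator norm at least $p/13$, and hence an entry of modulus at least $1/13$.

Finally, the differences are centered and elliptical with the same shape matrix. The claim for an unknown center follows because $2.1\sqrt2<3$. \hfill$\Box$

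\subsection{Proof of Theorem \ref{th2}}

Fix a large number $B$; the constants $c,C$ below do not depend on it. The assumptions give
$$
\tfrac12\log^2p\le N\le\min(p,k^2).
$$

{\it The entries.} We define noise levels $\rho_1<\rho_2<\cdots$ and entries $\varepsilon_l=\delta_l\rho_l$ recursively. Put $x_l=B^4n\rho_l^\beta/N$, and start from $x_1=1/N$. Let $m$ be the first index with $x_m\ge1$, and take
$$
\delta_l^2=\frac B{kx_l^{1/4}}\quad(l<m),\qquad\delta_m^2=\frac{\log p}N,\qquad\rho_{l+1}^2=\rho_l^2+v_l.
$$
Here $(\mu_l,v_l)$ are the numbers (\ref{mom}) associated with $(\delta_l,\rho_l)$. For $l<m$ we have $\delta_l^2\le B/\sqrt k\to0$, and also $\delta_m\to0$. Thus $x_m\le2$ and $\rho_m\le1$.

Since $v_l\ge\delta_l^2\rho_l^2/2$, for $l<m$ we have
$$
x_{l+1}^{1/4}-x_l^{1/4}\ge c\,\delta_l^2x_l^{1/4}=cB/k.
$$
Therefore $m-1\le Ck/B$, and $m\le k/4$. The last entry satisfies $\varepsilon_m\ge B^{-4/\beta}r(N)$.

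Let $J_1,\dots,J_m$ be a uniformly chosen sequence of disjoint pairs, and put $\bp=\sum_{l\le m}\varepsilon_l\E_{J_l}$. Then $\|\bp\|_0\le s$, and eventually $\|\bp\|_\infty\ge\gamma$. Also $\tr(\bp^2)\le4\rho_{m+1}^2=O(p/n)$.

{\it The exchanges.} Put $F_l=F*N(\sum_{h<l}\mu_h,\rho_l^2)$. For $1\le l\le m+1$, let $\mathbb H_l$ be the mixture law of a sample with radial law $F_l$ and scatter matrix $\I_p+\sum_{h=l}^m\varepsilon_h\E_{J_h}$. Then $\mathbb H_{m+1}$ belongs to $H_0$. By Lemma \ref{le1}, the mixture of alternatives with radial law $F$ is within total variation distance $C(n\rho_1^\beta)^{1/2}=CB^{-2}$ of $\mathbb H_1$.

To compare $\mathbb H_l$ with $\mathbb H_{l+1}$, condition on $J_{l+1},\dots,J_m$. Multiply each observation by $(\I_p+\sum_{h>l}\varepsilon_h\E_{J_h})^{-1/2}$. Since the pairs are disjoint, the two scatter matrices become $\I_p+\varepsilon_l\E_{J_l}$ and $\I_p$. The pair $J_l$ is uniform among at least $p/2$ remaining coordinates. This is the comparison in Lemma \ref{le2}, for a translate of $F$.

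We may take $a_l=(K+1)\rho_l^\beta$, so that $na_l\le CB^{-4}Nx_l$. For $l<m$,
$$
na_l\delta_l^2\le CB^{-3}\log(ep/k),\qquad na_l\delta_l^4\le CB^{-2}N/k^2\le1.
$$
For large $B$, the sums over $l<m$ of the three terms in (\ref{step}) are therefore at most
$$
\frac{Ck}{B}\cdot\frac{\sqrt{ep/k}}p\le\frac CB,\qquad
\frac{Ck}B\cdot\frac Bk\cdot\frac{\sqrt{N/p}}{B^2}\le\frac C{B^2},\qquad
\frac{Ck}B\cdot\frac{B^2}{k^2}\cdot\frac{\sqrt N}{B^2}\le\frac CB.
$$
For $l=m$, we have $na_m\delta_m^2\le CB^{-4}\log p$ and $na_m\delta_m^4\le CB^{-4}\le1$. This exchange costs at most $C(p^{-1/2}+\delta_m^2)=o(1)$.

By the triangle inequality, $\Risk^0(F,s,\gamma)\ge1-C/B-o(1)$. Since $B$ is arbitrary, the theorem follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

{\it Size.} The objective defining $\hat\bth_q$ is strictly convex, so $\hat\bth_q$ is equivariant under translations, orthogonal maps and changes of scale. Under $H_0$, the law of $\hat\M_q$ is therefore invariant under orthogonal conjugation.

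Every entry of a symmetric matrix is bounded by the largest absolute value of its quadratic form at the $p^2$ unit vectors $\bm e_j$ and $(\bm e_j\pm\bm e_l)/\sqrt2$. Conjugate $\hat\M_q$ by an independent Haar matrix, and apply the Chernoff bound from (\ref{quad}). This shows that (\ref{max}) has probability at most $2p^2\cdot p^{-3}$.

Conjugation acts irreducibly on $\mathcal S$. Given the two norms, $\langle\hat\M_q,\hat\M_q'\rangle$ thus has second moment $\|\hat\M_q\|_F^2\|\hat\M_q'\|_F^2/d$. So (\ref{sum}) has probability at most $2p/n_q+2/p$. Summing over $q$ and using Theorem \ref{th1}(ii), we bound the size by $O(1/B+\log n/p)+o(1)$.

For the power we consider an arbitrary sequence of alternatives. By invariance we may take $\bth=\bm0$ and $\bT=\bL$. Put $\rho=\|\bp\|_F$, $\bK_q=\bp(\I_p-q\bp)^{-1}$ and $\M_q=(q+1)\bK_q^\circ$. Let $\|\cdot\|_*$ denote the nuclear norm.

\begin{lemma}\label{le5}
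Assume (C1) and (C2). Let $q\ge1$ and $q\rho\le c_0$, where $c_0\le1/20$ is a small absolute constant. Suppose that $n_q/p\to\infty$, or that the center is known and $n_q\to\infty$. Then
\begin{gather*}
\langle\bH,\hat\M_q-\M_q\rangle=O_p\big(p^{-1/2}+n_q^{-1/2}+\|\bH\|_*/n_q\big),\\
\|\hat\M_q\|_F=O_p(1+pn_q^{-1/2}),\qquad\|\hat\M_q\|_{\op}=O_p(1+pn_q^{-7/8}\log p).
\end{gather*}
The first bound holds for each deterministic $\bH\in\mathcal S$ with $\|\bH\|_F\le1$, with constants that do not depend on $\bH$.
\end{lemma}

\noindent{\it Proof.} Since $W\le0$, we have $P(W>-t)\le\omega_F(t)$. Conditions (C1) and (C2) therefore give $Ee^{tW}\asymp t^{-\beta}$ for $t\ge1/2$.

{\it Step 1: the center.} Suppose that $n_q/p\to\infty$. We show that $\|\hat\bth_q\|\le D/(q\sqrt p)$ with probability tending to one, for a constant $D$. By (\ref{quad}), the variable $\|\X\|^{pq}\le\exp(qW+qp\V^T\bp\V/2)$ has first and second moments $O(q^{-\beta})$. The objective at $\bm0$ is thus at most $Cn_q$ with probability tending to one.

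Also with probability tending to one, at least $cn_q$ observations have $W_i\ge-1/q$. For each unit vector $\bm a$, the set
$$
\{\V:\ pq\V^T\bp\V\ge-1,\ \sqrt p\,\bm a^T\V\ge1/2\}
$$
has probability at least $P(Z\ge1/2)-2c_0^2-o(1)\ge0.3$. These sets form a class of VC dimension at most $p+1=o(n_q)$, and the $\V_i$ are independent of the $W_i$. By the uniform law of large numbers, with probability tending to one every such set contains at least a quarter of those observations.

Suppose that $\|\bm\eta\|\ge D/(q\sqrt p)$, and take $\bm a$ in the direction of $\bL^{1/2}\bm\eta$. Each observation just found satisfies
$$
\|\X_i+\bm\eta\|^{pq}\ge e^{qW_i}\Big(1+\frac{D/2-1}{pq}\Big)^{pq/2}\ge\frac D{4e}.
$$
For large $D$, the objective at $-\bm\eta$ therefore exceeds its value at $\bm0$.

{\it Step 2: weighted moments.} Condition on $\bm\eta=-\hat\bth_q$ with $\|\bm\eta\|\le D/(q\sqrt p)$; for a known center, $\bm\eta=\bm0$. Put $\bm y=\sqrt p\X$ and $w=\|\X+\bm\eta\|^{pq}$. Let $Q(\bm y)$ be $1$, or $\bm a^T\bm y$ for a unit vector $\bm a$, or $\bm y^T\bH\bm y$. Define
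$$
\bm b=q\sqrt p\,\bL^{1/2}\bm\eta,\qquad b_0=pq\|\bm\eta\|^2/2,\qquad\ell^*=\tfrac q2\bm g^T\bp\bm g+\bm b^T\bm g+b_0.
$$
Both $\|\bm b\|$ and $b_0$ are bounded. We claim that, for $1\le j\le8$,
\begin{align}
E[w^j\{1+Q(\bm y)^2\}]&\le Cq^{-\beta},\label{w1}\\
E\{wQ(\bm y)\}&=Ee^{qW}\big[E\{e^{\ell^*}Q(\bL^{1/2}\bm g)\}+O(p^{-1/2})\big].\label{w2}
\end{align}

On $\{R<1/2\}$, both $w$ and $e^{qW}$ are at most $(3/4)^{pq}$, while $\|\bm y\|^2\le2p$. This event is negligible in both claims. On $\{R\ge1/2\}$, put $\bm v=\sqrt p\V$. Then $w=e^{qW+\ell}$, where
$$
\ell=\frac{pq}2\log\Big(1+\frac{2\bar\ell}{pq}\Big),\qquad
\bar\ell=\frac q2\bm v^T\bp\bm v+\frac{\bm b^T\bm v}R+\frac{b_0}{R^2}.
$$
Here $|2\bar\ell/(pq)|\le1/2$, so $0\le\bar\ell-\ell\le2\bar\ell^2/p$. By (\ref{quad}) and the sub-Gaussianity of $\bm v$, the quantities $E(e^{16\bar\ell}\mid R)$ and $Ee^{16\ell^*}$ are bounded if $c_0$ is small. The moments of $Q(\bL^{1/2}\bm v)$ are bounded because $|\tr(\bH\bL)|\le\rho$. This gives (\ref{w1}).

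Next tilt the law of $W$ by $e^{qW}/Ee^{qW}$. Under the tilted law $W$ has bounded moments, since $|W|^je^{qW}\le C_je^{qW/2}$. Hence $1-R\le|W|/p$ and $\|\bm g\|/\sqrt p-1$ are $O(p^{-1/2})$ in every fixed $L^j$. On $\{R\ge1/2\}$ the same is then true of $\ell-\ell^*$ and $Q(\bm y)-Q(\bL^{1/2}\bm g)$. Now (\ref{w2}) follows from $|e^\ell-e^{\ell^*}|\le|\ell-\ell^*|(e^\ell+e^{\ell^*})$ and H\"older's inequality.

{\it Step 3: sampling error.} Jensen's inequality gives $Ee^{\ell^*}\ge1$, so $Ew\asymp q^{-\beta}$. Under the tilt by $e^{\ell^*}$, the vector $\bL^{1/2}\bm g$ is normal. Its mean has bounded norm, and its covariance is
$$
\bL(\I_p-q\bp)^{-1}=\I_p+(q+1)\bK_q.
$$
By (\ref{w2}), the population version of $\langle\bH,\hat\M_q\rangle$ is $\langle\bH,\M_q\rangle+O(p^{-1/2})$.

By (\ref{w1}), the block average of $w_iQ(\bm y_i)/Ew$ has bounded mean and variance $O(1/n_q)$. In particular, the error $\bm\epsilon$ in the average of $w_i\bm y_i/Ew$ has covariance at most $C\I_p/n_q$. Thus $E|\bm\epsilon^T\bH\bm\epsilon|\le C\|\bH\|_*/n_q$ and $E\|\bm\epsilon\|^2\le Cp/n_q$. These bounds give the first assertion. Summing the variances over an orthonormal basis of $\mathcal S$ gives the second.

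For the third, we use the following inequality of \cite{Tropp}. If $\A_i$ are independent positive semidefinite $p\times p$ matrices, then
$$
E\Big\|\sum_i\A_i\Big\|_{\op}\le2\Big\|\sum_iE\A_i\Big\|_{\op}+C\log p\;E\max_i\|\A_i\|_{\op}.
$$
Take $\A_i=w_i\bm y_i\bm y_i^T$. By (\ref{w1}), the right side is at most $C(n_q+pn_q^{1/8}\log p)$. Finally, $\|\hat\M_q\|_{\op}\le\|\sum_i\A_i\|_{\op}/\sum_iw_i$, and $\sum_iw_i\ge cn_q$ with probability tending to one. \hfill$\Box$

\medskip
{\it Power.} Let $N=\min\{p,n\}$ in (i), and $N=\min\{s\log p,p,n\}$ in (ii). Let $B\to\infty$ so slowly that $\gamma\ge B^{1+1/\beta}r(N)$. With $\rho_0=(BN/n)^{1/\beta}$, we then have
$$
\|\bp\|_\infty\ge B\rho_0\sqrt{\log p/N}.
$$
By Theorem \ref{th1}(ii), we may assume that $\|\bp\|_\infty<3\sqrt{\log p/n}$. Then $\rho_0\le3/B\to0$, so $BN/n\to0$. Hence $N=p$ or $N=s\log p$, and $\log^4p\le N\le p$. By passing to subsequences, it suffices to treat two cases.

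{\it Case 1: $N=p$ and $\rho>\rho_0$.} If $\rho\le c_0/2$, choose a dyadic $q$ with $c_0/4<q\rho\le c_0/2$. Then $n_q\ge n\rho^\beta\ge Bp$. Since $\|\bK_q-\bp\|_F\le2q\rho^2$, we have $\|\M_q\|_F\asymp1$. As $\|\bH\|_*\le\sqrt p\|\bH\|_F$, Lemma \ref{le5} gives
\begin{align}\label{two}
\langle\bH,\hat\M_q-\M_q\rangle=O_p(p^{-1/2}\|\bH\|_F),\qquad\|\hat\M_q\|_F=O_p(1+pn_q^{-1/2}).
\end{align}

If $\rho>c_0/2$, take $q=0$, so that $n_q=n\ge Bp$. Here $\lambda_1\le1+p\|\bp\|_\infty\le p/10$, and Lemma \ref{le4} gives $\lambda_1\le1+\rho\le C\|\M\|_F$. Divide $\hat\M_0$ and $\hat\M_0'$ by $\|\M\|_F$, which does not affect (\ref{sum}). By Lemma \ref{le4}, (\ref{two}) then holds with $\M/\|\M\|_F$ in place of $\M_q$.

In either situation, apply (\ref{two}) to $\hat\M_q'$ with $\bH=\hat\M_q$, conditionally on $\hat\M_q$. Then apply it to $\hat\M_q$ with $\bH=\M_q$. This gives
$$
\tr(\hat\M_q\hat\M_q')=\|\M_q\|_F^2+O_p\big(p^{-1/2}+\sqrt{p/n_q}\big).
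$$
The right side of (\ref{sum}), divided by $p$, is $O_p(p^{-1/2}+\sqrt{p/n_q})=o_p(1)$. So (\ref{sum}) holds with probability tending to one.

{\it Case 2: $N=s\log p$ or $\rho\le\rho_0$.} Put $\bar\rho=\max(\rho,\rho_0)$. Since $\rho\le\sqrt s\|\bp\|_\infty$ under sparsity, in both situations
$$
\|\bp\|_\infty\ge\bar\rho\sqrt{\log p/N}.
$$
In particular, $\bar\rho\le3\sqrt{N/n}\to0$. Choose a dyadic $q$ with $c_0/4<q\bar\rho\le c_0/2$. Then $n_q\ge n_{2q}\ge BN/4$, and Lemma \ref{le5} applies to both $q$ and $2q$.

Two exponents are needed because the nonlinear part of $\bK_q$ could cancel the largest entry of $\bp$. They satisfy
$$
\bm0\preceq q\bp^2(\I_p-q\bp)^{-1}=\bK_q-\bp=(\I_p-2q\bp)(\bK_{2q}-\bK_q)\preceq2(\bK_{2q}-\bK_q).
$$
The largest entry of a positive semidefinite matrix lies on its diagonal. Hence
$$
\|\bp\|_\infty\le5\max(\|\bK_q\|_\infty,\|\bK_{2q}\|_\infty).
$$
For $q'\in\{q,2q\}$, we also have $0\le\tr(\bK_{q'})/p\le2q'\rho^2/p\le2c_0\|\bp\|_\infty$. One of these two exponents therefore satisfies
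$$
\|\M_{q'}\|_\infty\ge q\|\bp\|_\infty/10\ge c\sqrt{\log p/N}.
$$
By Lemma \ref{le5}, the largest entry of $\M_{q'}$ is estimated with error $O_p(p^{-1/2}+n_q^{-1/2})$. The right side of (\ref{max}) for $q'$, divided by $p$, is
$$
O_p\big(\log p/p+\sqrt{\log p/n_q}+n_q^{-7/8}\log^2p\big).
$$
Both quantities are $o_p(\sqrt{\log p/N})$, because $n_q\ge BN$ and $\log^4p\le N\le p$. So (\ref{max}) holds for $q'$ with probability tending to one. \hfill$\Box$

\end{document}
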